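# Denoising by Sparse Approximation: Replacing Shallow Convolutional Dictionaries of Near-Linear Size by Bases and Near-Bases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Redundant dictionaries are used for denoising because signals such as mixtures of spikes and sinusoids are not sparse in any one orthonormal basis. This paper shows that, for a broad class of structured dictionaries, almost none of the redundancy is needed. Suppose a dictionary in $\mathbb R^N$ is synthesized by a bounded number of layers of convolutions, Fourier transforms, windows and permutations, each of size $N^{1+o(1)}$. Then some frame of $N+o(N)$ vectors matches its worst-case denoising error within a factor $N^{o(1)}$, on every signal class containing zero. For fixed $\varepsilon>0$ and bounded SNR, there is even a *basis* that removes all but a polynomially small fraction of the noise from every combination of at most $N^{1-\varepsilon}$ atoms. In general this basis must be ill-conditioned. Gaussian random dictionaries of fixed redundancy, in contrast, cannot be replaced by frames of any smaller fixed redundancy.

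## 1. THE ROLE OF REDUNDANCY IN DENOISING

Suppose a signal $x\in\mathbb R^N$ is observed as $y=x+d$ with $d\sim\mathcal N(0,\sigma^2I_N)$, and $x$ is a combination of a few atoms from a known dictionary. Replacing $y$ by its best sparse approximation then discards most of the noise. Fletcher and Ramchandran [1] quantified this with a rate-distortion bound on the noise that $K$ out of $M$ vectors can capture. They proposed weighing that bound against the approximation power of a family of frames, in order to decide whether redundancy helps.

For the standard dictionaries the answer has seemed clear. An uncertainty principle prevents an orthonormal basis from representing both spikes and sinusoids efficiently, so one uses the union of the two bases [2].

However, the bound of [1] depends on the frame only through its size. It does not penalize nearly dependent vectors, or large coefficients that cancel. A redundant dictionary should therefore be compared with *all* smaller frames, including badly conditioned ones.

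This paper makes that comparison for dictionaries with a bounded number of convolutional layers of size $N^{1+o(1)}$. Examples include spikes and sinusoids, undecimated wavelets, and all shifts of a bounded number of arbitrary filters. Theorem 1 shows that redundancy $1+o(1)$ does as well as the whole dictionary, up to a factor $N^{o(1)}$. The main result, Theorem 2, shows that at bounded SNR and sparsity at most $N^{1-\varepsilon}$, a basis already gives vanishing error. Theorem 3 shows that the bound on the SNR, the ill-conditioning and a structural assumption are all necessary.

The results are asymptotic, with large constants. They concern the maximum likelihood estimator and give no fast algorithm for it. They also leave open the regime in which the sparsity is a fixed fraction of $N$.

### 1.1. Related work

The line of work begun in [1] studies the redundancy needed to approximate noise, or all signals [3, 4]. Here the signals are those of a given dictionary. Wilson bases [5] remove the redundancy of certain Gabor frames, but they are orthonormal, and Theorem 3 rules out any orthonormal solution for spikes and sinusoids.

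The tools come from the theory of matrix rigidity. Alman and Williams [6] wrote the Walsh–Hadamard matrix as a sparse matrix plus one of low rank. Dvir and Liu [7] did the same for Fourier and Toeplitz matrices, with rank $N/\exp((\log N)^c)$. Alman [8] and Kivva [9] treated Kronecker products. Sinai [10] applies related ideas to linear approximation in $L_p$.

The decomposition in [7] gives only $N^{1-o(1)}$ terms per atom, because an atom may use the whole low-rank part. Section 4 makes the use of that part sparse as well. In the language of [11], this bounds the outer dimension, or equivalently gives a succinct linear data structure.

Several ideas in Section 4 are borrowed. The counting of typical indices comes from [6, 8, 9], and the product rule and Chinese remainder decomposition come from [7]. Splitting each Kronecker factor into simple matrices follows [9], and triangular factorization is used for this purpose in [12, App. A].

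## 2. ERROR ANALYSIS

A dictionary is identified with the matrix whose columns are its vectors, or *atoms*. For a dictionary $U$ with $M\ge2$ atoms, let $\Sigma_K(U)$ be the set of linear combinations of at most $K$ of them. The maximum likelihood estimate $\hat x$ is a point of $\Sigma_K(U)$ nearest to $y$. Its per-component error is

$$E_{U,K}(x)=\frac1N\,\mathbb E\|\hat x-x\|^2 .$$

Logarithms are natural. The following bounds are standard:

$$\frac{\operatorname{dist}(x,\Sigma_K(U))^2}{N}\le E_{U,K}(x)\le\frac{2\operatorname{dist}(x,\Sigma_K(U))^2+96\sigma^2K\log M}{N},\tag{1}$$

$$E_{U,K}(0)\ge\frac{\sigma^2\min(K,\operatorname{rank}U)}{N}.\tag{2}$$

The lower bound in (1) holds because $\hat x\in\Sigma_K(U)$, and (2) follows by comparison with a fixed subspace.

For the upper bound, let $z\in\Sigma_K(U)$ be nearest to $x$, and put $a=\|\hat x-x\|$ and $b=\|z-x\|$. Let $Z$ be the largest norm of a projection of $d$ onto the span of at most $2K$ atoms. From $\|y-\hat x\|\le\|y-z\|$ we get $a^2-b^2\le2\langle d,\hat x-z\rangle\le2Z(a+b)$, so $a^2\le2b^2+8Z^2$. Since $\mathbb E\exp(Z^2/4\sigma^2)\le M^{2K}2^K$, Jensen's inequality gives $\mathbb EZ^2\le12\sigma^2K\log M$.

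The dictionaries to be replaced are defined as follows. A *stage* is a square complex matrix that becomes block diagonal, with square Toeplitz blocks, after its rows and columns are permuted. A real dictionary $\Psi$ in $\mathbb R^N$ is *$(\ell,W)$-convolutional* if it is the real part of a submatrix of a product of $\ell$ stages of size at most $W$.

Circulants, diagonal matrices and partial permutations are single stages. Blocks of ones copy and add coordinates. The unitary Fourier matrix $F$ is a product of three stages, because $2jk=j^2-(j-k)^2+k^2$. Thus the Hartley matrix

$$H=\operatorname{Re}((1+i)F)$$

is $(3,N)$-convolutional. It is an orthonormal basis of real sinusoids, with entries at most $\sqrt{2/N}$ in magnitude.

Combining these operations gives the following examples, all with $\ell=O(1)$.

| Dictionary | $W$ |
|---|---|
| Spikes and sinusoids, $\Psi_0=[\,I\ \ H\,]$ | $O(N)$ |
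| All shifts of $\rho$ arbitrary filters | $O(\rho N)$ |
| Windowed block DFTs of redundancy $\rho$ | $O(\rho N)$ |
| Undecimated wavelets, dyadic local cosine library | $O(N\log N)$ |

In Theorems 1 and 2, $N_0$ and $C$ are absolute constants, and

$$N\ge N_0,\qquad \frac{\log\log N}{\log N}\le\delta\le\frac1{10},\qquad \gamma=C\ell\sqrt{\delta\log(1/\delta)}.\tag{3}$$

**Theorem 1** *Assume (3), and let $\Psi$ be an $(\ell,N^{1+\delta})$-convolutional dictionary in $\mathbb R^N$. There is a frame $U$, consisting of the standard basis and at most $N^{1-\delta}$ further vectors, in which every atom of $\Psi$ is a combination of at most $N^\gamma$ vectors. Consequently, for all $1\le k\le\operatorname{rank}\Psi$ and all $x\in\mathbb R^N$, with $K=\lfloor kN^\gamma\rfloor$,*

$$E_{U,K}(x)\le2E_{\Psi,k}(x)+96N^\gamma\log(2N)\,E_{\Psi,k}(0).\tag{4}$$

Inequality (4) follows from the first assertion, since $\Sigma_k(\Psi)\subset\Sigma_K(U)$ and (1) and (2) apply. Some comments:

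- If $\ell$ is bounded and $W=N^{1+o(1)}$, one can let $\delta\to0$. On every signal class containing $0$, the worst-case error of $U$ is then at most $N^{o(1)}$ times that of $\Psi$. For $W=N(\log N)^{O(1)}$, the factor is $\exp(O(\sqrt{\log N}\log\log N))$.

- The length-$N$ windows of any record of length at most $N^{1+\delta}$ form a $(1,N^{1+\delta})$-convolutional dictionary. They are therefore all exactly $N^\gamma$-sparse in one frame of redundancy at most $1+N^{-\delta}$, even if the record is pure noise. Fitting a frame to overlapping patches can thus reproduce the noise perfectly, although the patches far outnumber the frame vectors.

The second theorem removes the remaining redundancy, at the price of a small approximation error.

**Theorem 2** *Assume (3), let $\Psi$ be an $(\ell,N^{1+\delta})$-convolutional dictionary in $\mathbb R^N$, and let $1\le k\le N$. There is a basis $U$ of $\mathbb R^N$ such that, with $K=\lfloor kN^\gamma\rfloor$, every $x\in\Sigma_k(\Psi)$ satisfies*

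$$\operatorname{dist}(x,\Sigma_K(U))^2\le C\Big(N^{-\delta}+\frac{k\log^5N}{N}\Big)\|x\|^2.\tag{5}$$

Further comments:

- Fix $\ell$ and $\varepsilon\in(0,1)$, and choose a constant $\delta$ so small that $\gamma\le\varepsilon/2$. Let $k\le N^{1-\varepsilon}$. By (1) and (5), for large $N$,
$$E_{U,K}(x)\le\sigma^2N^{-\delta/2}\tag{6}$$
for all $x\in\Sigma_k(\Psi)$ whose SNR $\|x\|^2/(N\sigma^2)$ is below a given constant. Unlike (4), this bound does not match the error rate of $\Psi$ up to $N^{o(1)}$.

- Take $k=1$ and $\Psi=\Psi_0$. Then, in a single basis, every spike and every Hartley sinusoid has an $N^{o(1)}$-term approximation with error $o(1)$.

## 3. TIGHTNESS ANALYSIS

This section tests the restrictions in Theorem 2, first on spikes and sinusoids and then on random frames.

**Theorem 3**

*(a) Let $N$ be prime, and let $U$ have $N+r$ vectors, $r\ge0$. For every $K$,*
$$\sup_{x\in\Sigma_1(\Psi_0)}E_{U,K}(x)\ge\frac{\sigma^2}{4(r+1)}.$$

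*(b) Let $N\ge400^2$ and $k\ge1600\sqrt N$, and let $U$ be a basis with condition number $\kappa$. For every $K$, some $x\in\Sigma_k(\Psi_0)$ with $\|x\|^2\le N\sigma^2$ has $E_{U,K}(x)\ge\sigma^2/(160\kappa^2)$.*

*(c) Fix $1\le\rho'<\rho$, and let $\Psi$ have $L=\lceil\rho N\rceil$ independent $\mathcal N(0,I_N)$ atoms. There is $\eta=\eta(\rho,\rho')>0$ such that the following holds with probability tending to one. For every $U$ with at most $\rho'N$ vectors and every $K$, some $x\in\Sigma_1(\Psi)$ with $\|x\|^2\le N\sigma^2$ has $E_{U,K}(x)\ge\eta\sigma^2$.*

Part (a) shows the value of the first few redundant vectors. For prime $N$ and a single spike or sinusoid of unrestricted amplitude, every basis has worst-case error at least $\sigma^2/4$. Theorem 1 achieves $\sigma^2N^{-1+o(1)}$ with $N+o(N)$ vectors.

Part (b) shows that, for $\Psi_0$ and $k\ge1600\sqrt N$, the bound (6) forces $\kappa$ to grow as a power of $N$. Part (c) shows that a random frame needs essentially all of its redundancy.

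*Proof of (a).* The counting follows Gál and Miltersen [13]. If some atom lies outside $\Sigma_K(U)$, the supremum is infinite by (1). Otherwise $U$ has rank $N$, and $\Psi_0=UX$ with at most $K$ nonzero entries in each column of $X$.

The $r+1$ sparsest rows of $X$ contain at most $2K(r+1)$ nonzero entries in total. Choose $w\ne0$ orthogonal to the $N-1$ vectors of $U$ that correspond to the other rows. Then $w^T\Psi_0=w^TUX$ has at most $2K(r+1)$ nonzero entries.

Tao's uncertainty principle [14] states that $|\operatorname{supp}w|+|\operatorname{supp}Fw|\ge N+1$ for prime $N$ and $w\neq0$. Since $(Fw)_j$ is a combination of $(Hw)_j$ and $(Hw)_{-j}$, we have $|\operatorname{supp}Fw|\le2|\operatorname{supp}Hw|$. Hence $4K(r+1)\ge N$, and (2) applies. ∎

*Proof of (b).* If $K>N/5$, take $x=0$ and use (2). Otherwise, let $p=400/\sqrt N$ and $x=\sum_j\xi_jg_j\psi_j$, where the $\psi_j$ are the $2N$ atoms of $\Psi_0$. The $\xi_j$ are Bernoulli$(p)$, the $g_j$ are standard Gaussian, and all are independent. Then $\mathbb E\|x\|^2=2Np$. By Chebyshev's inequality, the event $\mathcal A=\{\sum\xi_j\le4Np\}$ has probability at least $0.95$. On $\mathcal A$ we have $x\in\Sigma_k(\Psi_0)$.

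Fix a unit vector $w$ and put $a_j=\langle w,\psi_j\rangle$, so that $\sum a_j^2=2$. The set $T=\{j:a_j^2>3/\sqrt N\}$ has at most $\sqrt{N/2}$ elements. The Gram matrix of the atoms in $T$ has norm at most $1+|T|/\sqrt{2N}\le3/2$. Therefore $\sum_{j\notin T}a_j^2\ge1/2$.

The variable $V=\sum_{j\notin T}\xi_ja_j^2$ has mean at least $p/2$ and variance at most $6p/\sqrt N$. Thus $V\ge p/4$ with probability at least $0.76$. Given $\xi$, the variable $\langle w,x\rangle$ is Gaussian with variance at least $V$. It follows that

$$\Pr\big(\mathcal A,\ \langle w,x\rangle^2\ge p/16\big)\ge0.76\cdot0.6-0.05\ge0.4 .$$

Each row of $U^{-1}$ has norm at least $1/\|U\|$. Let $n(x)$ count the entries of $U^{-1}x$ whose square is at least $p/(16\|U\|^2)$. Then $\mathbb E[1_{\mathcal A}n(x)]\ge0.4N$. For every $K$-sparse $z$,

$$\|x-Uz\|^2\ge\frac{\|U^{-1}x-z\|^2}{\|U^{-1}\|^2}\ge\frac{(n(x)-K)p}{16\kappa^2}.$$

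Hence $\mathbb E[1_{\mathcal A}\operatorname{dist}(x,\Sigma_K(U))^2]\ge\mathbb E\|x\|^2/(160\kappa^2)$. Some nonzero $x\in\Sigma_k(\Psi_0)$ therefore has $\operatorname{dist}(x,\Sigma_K(U))^2\ge\|x\|^2/(160\kappa^2)$. Rescale it to energy $N\sigma^2$ and use (1). ∎

*Proof of (c).* Fix $\rho'/\rho<\theta<\theta'<1$, and put $\alpha=\theta-\rho'/\rho$. We may pad $U$ with zero vectors so that $M=\lfloor\rho'N\rfloor$, and replace $K$ by $\min(K,\operatorname{rank}U)$. If $K>\alpha N$, use (2). So assume $K\le\alpha N$.

Divide the real line into $q\ge2$ intervals of equal Gaussian probability, and quantize matrices entrywise. Consider all products $UX$ in which $X$ has $K$-sparse columns. There are at most $2^{ML}$ supports for $X$. For each, the entries of $UX$ are quadratic polynomials in at most $v=\lceil\theta NL\rceil$ variables.

By Warren's theorem, in the form given in [15], $n\ge v$ polynomials of degree at most $2$ in $v$ variables have at most $(16en/v)^v$ sign patterns, zeros included. Take $n=(q-1)NL$. The products $UX$ then have at most $qC_1^{NL}q^{\theta NL}$ distinct quantizations, where $C_1$ does not depend on $q$ or $N$.

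A given quantized matrix agrees with the quantization of $\Psi$ in at least $\theta'NL$ entries with probability at most $2^{NL}q^{-\theta'NL}$. Choose a constant $q$ with $q^{\theta'-\theta}>2C_1$. With probability tending to one, every $UX$ then disagrees with $\Psi$ in more than $(1-\theta')NL$ quantized entries.

For a small constant $a>0$, the law of large numbers shows that at most $(1-\theta')NL/2$ entries of $\Psi$ lie within $a$ of an interval endpoint, again with probability tending to one. Thus every $UX$ satisfies

$$\|\Psi-UX\|_F^2\ge a^2(1-\theta')NL/2 .$$

So some atom has squared distance at least $a^2(1-\theta')N/2$ from $\Sigma_K(U)$. With probability tending to one, all atoms have squared norm at most $2N$. Rescaling that atom and applying (1) completes the proof. ∎

## 4. PROOF OF THEOREM 1

Say that a matrix $A$ has *cost* $(s,r)$, where $s\ge1$, if

$$A=S+QR,$$

where $Q$ has at most $r$ columns and each column of the stacked matrix $\binom SR$ has at most $s$ nonzero entries. Equivalently, each column of $A$ is a combination of at most $s$ vectors from the standard basis and the columns of $Q$. The columns of $Q$ are called the *extra vectors*. Complex entries are allowed until real parts are taken.

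**Lemma 1** *A matrix with at most one nonzero entry per column has cost $(1,0)$. If $A$ and $A'$ have costs $(s,r)$ and $(s',r')$, then:*

1. *every submatrix of $A$ has cost $(s,r)$;*
2. *$A\oplus A'$ has cost $(\max(s,s'),r+r')$;*
3. *$AA'$ has cost $(ss',r+r')$;*
4. *$\operatorname{Re}A$ has cost $(2s,2r)$, with real $S,Q,R$.*

*Proof.* Only the last two claims need an argument. For the product,

$$AA'=SS'+Q(RS')+(AQ')R'.$$

If a column of $S'$ has $a$ nonzero entries, the corresponding column of this expansion uses at most $sa+(s'-a)\le ss'$ terms. For the real part, $\operatorname{Re}(QR)=\operatorname{Re}Q\operatorname{Re}R-\operatorname{Im}Q\operatorname{Im}R$. ∎

A *shear* is a square matrix $I+\Delta$ for which there is an index set $Y$ such that $\Delta_{ba}\ne0$ only if $a\in Y$ and $b\notin Y$. Its inverse is the shear $I-\Delta$.

**Lemma 2** *Let $A=A_1\otimes\dots\otimes A_n$ have size $G$, where the $A_i$ are shears of size at most $q$. For all $t>0$ and $m\ge1$, $A$ has cost*

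$$\Big((qm)^{2t+1}e^{n/m},\ \ (n+1)e^{-2t^2/n}G\Big).\tag{7}$$

*Proof.* Write $A_i=I+\Delta_i$, with index set $Y_i$. For an index $z=(z_1,\dots,z_n)$, let $w(z)$ count the $i$ with $z_i\in Y_i$, and let $\mu$ be the mean of $w$ over all indices. Call $z$ *heavy* if $w(z)>\mu+t$ and *light* if $w(z)<\mu-t$. By Hoeffding's inequality, there are at most $e^{-2t^2/n}G$ indices of each kind.

Put $B_i=I\otimes\dots\otimes I\otimes A_{i+1}\otimes\dots\otimes A_n$, so that $B_0=A$ and $B_n=I$. Take as extra vectors $Ae_z$ for heavy $z$, and $B_ie_z$ for light $z$ and $1\le i\le n$. Their number is as claimed, and a heavy column needs only one term.

For the other columns, use the identity

$$B_{i-1}e_z=B_ie_z+\sum_{z'}(\Delta_i)_{z'_iz_i}B_ie_{z'},\tag{8}$$

where $z'$ differs from $z$ only in position $i$. Every nonzero term of the sum has $w(z')=w(z)-1$.

Start from $B_0e_z$ with $z$ not heavy, and apply (8) for $i=1,\dots,n$ in turn. After each step, stop expanding any term whose index is light. At the end, every term is a multiple of an extra vector or of a standard basis vector.

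Position $i$ changes only at step $i$, so distinct final terms have distinct indices. Each change lowers $w$ by one. The expansion starts with $w\le\mu+t$ and stops once $w<\mu-t$. Hence each final index differs from $z$ in at most $2t+1$ positions. The number of terms is at most

$$\sum_{j\le2t+1}\binom njq^j\le(qm)^{2t+1}\sum_j\binom njm^{-j}\le(qm)^{2t+1}e^{n/m}.\qquad∎$$

A *monomial matrix* is a permutation matrix times an invertible diagonal matrix.

**Lemma 3** *Every invertible complex matrix of size $q\ge2$ has the form $M_0A_1M_1\cdots A_{28}M_{28}$, with shears $A_j$ and monomial matrices $M_j$.*

*Proof.* The identity is both a shear and a monomial matrix, so only the number of shears matters. By Gaussian elimination, and reversal of the index order, it suffices to use $14$ shears for an invertible lower triangular matrix $T$. After multiplying by a diagonal matrix, we may assume that the diagonal entries of $T$ are distinct.

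Split the indices into consecutive groups of sizes $h,h,q-2h$, where $h=\lfloor q/2\rfloor$. Let $T_0$ be the block diagonal part of $T$. Then $T_0^{-1}T=(I+V_1)(I+V_2)$, where $V_j$ is its part below the diagonal in block column $j$. These two factors are shears.

The third block of $T_0$ has size at most one. Each of the other two has distinct eigenvalues, so it equals $P\Lambda P^{-1}$ with $\Lambda$ diagonal. On the first two groups, use Whitehead's identity

$$J=\begin{pmatrix}0&P\\-P^{-1}&0\end{pmatrix}=\begin{pmatrix}I&P\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-P^{-1}&I\end{pmatrix}\begin{pmatrix}I&P\\0&I\end{pmatrix}.$$

Since $J(I\oplus\Lambda)J^{-1}=P\Lambda P^{-1}\oplus I$, each of the two blocks takes six shears. The total is $14$. ∎

Now apply Lemma 3 to each factor of a Kronecker product of $n$ invertible matrices of sizes between $2$ and $q$. The Kronecker product becomes a product of monomial matrices and $28$ Kronecker products of shears. By Lemmas 1 and 2 it has cost $(s^{28},28r)$, where $(s,r)$ is the pair in (7).

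**Lemma 4** *Let $N$ and $\delta$ satisfy (3). Every stage of size at most $N^{1+\delta}$ has cost $(N^{\gamma_0},N^{1-3\delta})$, where $\gamma_0=C_0\sqrt{\delta\log(1/\delta)}$ and $C_0\ge1$ is absolute.*

*Proof.* Put $\lambda=\log N$, $\tau=\delta\lambda$ and $m=\lceil1/\delta\rceil$. For large $N_0$, (3) gives

$$e^\tau\ge\lambda\ge336,\qquad10\le m\le\lambda,\qquad m\log m\le2\lambda .$$

Let $p_i$ be the $i$th prime, and put $b_i=p_1\cdots p_i/2$. We use the elementary bounds $p_m\le m^2$ and $b_m\ge m!\ge m^{m/2}$.

Consider one Toeplitz block $T$, of size $B\le N^2$. Choose $j\ge0$ with $b_m^j\le B<b_m^{j+1}$, and then the least $i\in\{1,\dots,m\}$ with $b_m^jb_i\ge B$. These choices give

$$j\le\frac{4\lambda}{m\log m}\le2\tau,\qquad b_m^jb_i\le m^2B .$$

Write each $a\in\{0,\dots,B-1\}$ in mixed radix, with $j$ digits in base $b_m$ and one in base $b_i$. Regard the digit string as an element $\phi(a)$ of the group

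$$\Gamma=(\mathbb Z/2b_m\mathbb Z)^j\times\mathbb Z/2b_i\mathbb Z .$$

A difference of two digits in base $b$ is determined by its residue modulo $2b$. Therefore $\phi(a)-\phi(a')$ determines $a-a'$, and $T_{aa'}=f(\phi(a)-\phi(a'))$ for a function $f$ on $\Gamma$, taken to be zero where it is not prescribed. Thus $T$ is a submatrix of $F_\Gamma^{-1}\Lambda F_\Gamma$, where $F_\Gamma$ is the Fourier matrix of $\Gamma$ and $\Lambda$ is diagonal.

By the Chinese remainder theorem, $\Gamma$ is a product of $n=jm+i$ cyclic groups of prime order at most $m^2$. Both $F_\Gamma$ and its inverse are therefore Kronecker products of $n$ invertible matrices of these sizes. Also,

$$n\le n_0:=\frac{6\lambda}{\log m},\qquad n+1\le3\lambda,\qquad\frac nm\le3\tau,\qquad|\Gamma|=2^{j+1}b_m^jb_i\le2e^{2\tau}\lambda^2B .$$

Use (7) with $q=m^2$ and $t=\sqrt{8\tau n_0}\ge1$. The block $T$ then has cost $(s_T,r_T)$, where

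$$r_T\le56\cdot3\lambda\cdot e^{-16\tau}\cdot2e^{2\tau}\lambda^2B\le e^{-10\tau}B,$$

$$\log s_T\le56\,(9t\log m+3\tau)\le C_0\lambda\sqrt{\delta\log(1/\delta)}.$$

The last step uses $t\log m=\lambda\sqrt{48\delta\log m}$ and $\log m\le2\log(1/\delta)$.

Summing over the blocks gives at most $N^{1+\delta}e^{-10\tau}\le N^{1-3\delta}$ extra vectors. Permuting rows and columns does not change the cost. ∎

To finish, take $C\ge8C_0$. If $\gamma\ge1$, the standard basis satisfies Theorems 1 and 2. Otherwise $\ell\le\delta^{-1/2}\le\sqrt{\log N}$, so $2\ell\le\log N\le N^\delta$. By Lemmas 1 and 4, $\Psi$ has real cost $(2N^{\ell\gamma_0},2\ell N^{1-3\delta})$, and hence real cost

$$\big(N^{2\ell\gamma_0},\ N^{1-2\delta}\big).\tag{9}$$

The frame $U=[\,I\ \ Q\,]$ proves Theorem 1. ∎

## 5. PROOF OF THEOREM 2

The idea is to find a few directions in which every sparse signal has little energy. These directions are given up, and their places in the basis go to the extra vectors.

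We use the following fact. It combines the restricted isometry bound of Rudelson and Vershynin, in the form of [16, Thm. 12.31], with the theorem of Krahmer and Ward [17, Thm. 3.1].

*There is an absolute constant $C_2$ with the following property for large $N$. Let $\mathcal V\subset\mathbb R^N$ be finite, and let $C_2\log(2+|\mathcal V|)\log^4N\le\nu\le N$. Let $\Phi$ consist of $\nu$ rows of $H$, drawn independently and uniformly, and let $D$ be an independent diagonal matrix of random signs. With probability at least $1/2$, $\|\Phi Dv\|^2\le(2\nu/N)\|v\|^2$ for all $v\in\mathcal V$.*

As before, assume $\gamma<1$. The set $\Sigma_k(\Psi)$ is a union of at most $N^{2k}$ subspaces of dimension at most $k$. Choose a $\frac12$-net of at most $5^k$ points in the unit sphere of each, and let $\mathcal V$ be the union of the nets. Then $\log(2+|\mathcal V|)\le3k\log N$. Put

$$\nu=\big\lceil2N^{1-\delta}+3C_2k\log^5N\big\rceil .$$

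If $\nu>N/4$, the right side of (5) is at least $\|x\|^2$ for large $C$, and any basis will do. So assume $\nu\le N/4$.

The number of draws that repeat an earlier row has mean at most $\nu^2/2N\le\nu/8$. It exceeds $\nu/2$ with probability at most $1/4$. Hence there are a sign matrix $D$ and a set $\Omega$ of at least $\nu/2\ge N^{1-\delta}$ distinct rows such that $\|(HDv)_\Omega\|^2\le2\nu/N$ for all $v\in\mathcal V$. Passing from the nets to the spheres costs a factor of two in norm, so

$$\|(HDx)_\Omega\|^2\le\frac{8\nu}{N}\|x\|^2\qquad\text{for all }x\in\Sigma_k(\Psi).\tag{10}$$

Let $O$ be the orthogonal matrix $HD$ with the rows in $\Omega$ moved to the end. Split $O\Psi$ accordingly into an upper part $\Psi_1$ and a lower part $\Psi_2$.

The estimate (9) also applies to $H$, with $\ell=3$. By Lemma 1, $\Psi_1$ has real cost $(N^{8\ell\gamma_0},2N^{1-2\delta})$, and hence real cost $(N^\gamma,|\Omega|)$. Write $\Psi_1=S+QR$, padding with zeros so that $Q$ has exactly $|\Omega|$ columns. For $\eta>0$, define

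$$U=O^T\begin{pmatrix}I&Q\\0&\eta I\end{pmatrix},\qquad X=\begin{pmatrix}S\\R\end{pmatrix}.\tag{11}$$

The matrix $U$ is $N\times N$ and invertible, so its columns form a basis. Moreover,

$$O(\Psi-UX)=\begin{pmatrix}0\\\Psi_2-\eta R\end{pmatrix}.$$

Every $x\in\Sigma_k(\Psi)$ can be written as $\Psi c$, with $c$ supported on at most $k$ linearly independent atoms. There are finitely many such supports, so $\|c\|\le\beta\|x\|$ for some finite $\beta$ independent of $x$. Choose $\eta$ so that $\eta\beta\|R\|\le N^{-1/2}$.

The vector $Xc$ has at most $K$ nonzero entries. By (10),

$$\|x-UXc\|\le\|\Psi_2c\|+\eta\|R\|\,\|c\|\le4\sqrt{\nu/N}\,\|x\| .$$

Squaring and substituting the value of $\nu$ gives (5). ∎

Finally, under mild assumptions the ill-conditioning is only polynomial. Suppose that $\ell$ and $\delta$ are fixed, and that $\beta$ and the entries of the stages are at most $N^{O(1)}$ in magnitude. Lemma 3 is then applied only to finitely many fixed matrices, and each Kronecker product has $O(\log N)$ factors. All coefficients and extra vectors in Lemma 2 therefore have entries of size $N^{O(1)}$. Each entry passes through the product rule a bounded number of times, so $\|Q\|$ and $\|R\|$ are $N^{O(1)}$. We can thus take $\eta=N^{-O(1)}$, and the basis (11) has condition number $N^{O(1)}$.
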